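# The Price of Unknown Cost Bounds in Online LQR Control with Preview

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear quadratic regulator (LQR) control in which time-varying cost matrices are revealed $W$ steps ahead. We ask how much dynamic regret is lost by not knowing upper and lower bounds on these matrices. Consider any disturbance-free controllable system whose state matrix is not a multiple of the identity, and bounds of condition number at most $\kappa$. Relative to the minimax regret with known bounds, the loss is a factor $\Theta(1+\kappa/(W+1)^2)$, in the worst case over the horizon, the initial state and finite nested families of candidate bounds. The lower bound holds for every policy and needs only two candidates. One policy attains this factor for all bounds in a given range, up to a squared logarithm and a small additive term.

We also analyze the fixed-gain prediction-tracking policy of Chen, Molloy, Summers and Shames. For a unit initial state and cost matrices between $I$ and $\kappa I$, its regret is $O(\kappa^2+\kappa^{5/2}/(W+1))$. On a four-dimensional example, every fixed stabilizing gain incurs this order when $3\le W\le c\sqrt\kappa$. Constants depend on the system and the gain.

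## 1. Introduction

In applications such as energy scheduling, the weights of a control objective change over time and are announced only shortly before they apply. To model this, consider a controllable system
$$x_{t+1}=Ax_t+Bu_t,\qquad x_0=\bar x_0,\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and horizon $T\ge2$. A trajectory $z$ has entries $z_t=(x_t,u_t)$ for $t\le T-2$ and $z_{T-1}=x_{T-1}$. A sequence $\omega$ of pairs $\omega_t=(Q_t,R_t)$ of positive definite matrices assigns it the cost
$$J_\omega(z)=\|z\|_\omega^2:=\sum_{t=0}^{T-1}x_t^{\mathsf T}Q_tx_t+\sum_{t=0}^{T-2}u_t^{\mathsf T}R_tu_t .$$
Let $z^\omega$ be the optimal trajectory from $\bar x_0$, and let $J^*_\omega$ be its cost.

A *policy* knows $A,B,T,W,\bar x_0$ and chooses $u_t$ as a function of the pairs $\omega_s$ with $s\le t+W$. There are no disturbances, so this includes state feedback. The *dynamic regret* of the resulting trajectory is
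$$J_\omega(z)-J^*_\omega=\|z-z^\omega\|_\omega^2 .\tag{2}$$
The equality holds because $z^\omega$ is the point of least norm in an affine space. By convexity, a randomized policy can be replaced by its mean, so we consider deterministic policies.

Regret guarantees for this problem rest on the following assumption.

**Assumption 1.** For all $t$, $\;0\prec Q_{min}\preceq Q_t\preceq Q_{max}$ and $0\prec R_{min}\preceq R_t\preceq R_{max}$.

These four matrices describe costs that have not yet been revealed, so a designer may know them poorly or not at all. We determine what that knowledge is worth.

### 1.1 Related Works

Zhang, Li and Li [2] analyze a predictive controller whose terminal cost is computed from $Q_{max}$ and $R_{max}$. Chen, Molloy, Summers and Shames [1] point out that loose bounds can make this controller conservative, and they propose a policy that uses no bounds. At time $t$ it forms the *forecast* $\omega^t$ given by $\omega^t_s=\omega_{\min(s,t+W)}$. It then computes the *plan* $z^{(t)}=z^{\omega^t}$ and applies
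$$u_t=u^{(t)}_t+K\big(x_t-x^{(t)}_t\big),\tag{3}$$
where $K$ is stabilizing, meaning that $A+BK$ has spectral radius below one. Both papers give regret upper bounds that decay exponentially in $W$. The authors of [1] also ask whether time-varying gains could reduce the regret. Neither paper gives a lower bound.

Lower bounds for problems with moving targets appear in [3, 4]. There, too, the relevant preview length is the square root of a condition number. Those results do not compare policies with different prior knowledge, and we know of no such comparison for the present problem. We use the *price of adaptivity*, which Carmon and Hinder [5] defined for stochastic optimization. A related trade-off, for untrusted predictions of disturbances, is studied in [6].

Several of our tools have precedents. The controllable canonical form is used for online control in [3]. The mechanism behind Proposition 4 is the slow peaking of low-gain feedback [7]. Our matching policy uses doubling and random selection, which are classical ways to combine online algorithms [8], together with the forecast of [1]. It tracks simulated trajectories of other policies, as does the method of Xu [9], which gives additive guarantees without preview. Spreading a switch over the preview window is related to the averaging in [10].

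### 1.2 Contributions

For disturbance-free controllable systems, we provide:

- A lower bound of order $\kappa/(W+1)^2$ on the price of not knowing the bounds, at a suitable horizon and initial state, whenever $A$ is not a multiple of the identity;
- A weaker polynomial lower bound that holds at every long horizon, for single-input systems of order at least three;
- A policy that matches the first lower bound on finite nested families of candidate bounds, and nearly matches it on all bounds in a given range; and
- A regret bound for (3), with an example showing that it is sharp for $3\le W\le c\sqrt\kappa$.

**Outline.** Section 2 defines the price of adaptivity. Section 3 bounds it from both sides. Section 4 treats policy (3), and Section 5 concludes. The proofs are in the appendices.

## 2. Problem Formulation

A *box* $\mathcal B$ is the set of cost sequences that satisfy Assumption 1 for given bounds. Its *condition number* $\kappa(\mathcal B)$ is the largest eigenvalue of $Q_{max}$ and $R_{max}$ divided by the smallest eigenvalue of $Q_{min}$ and $R_{min}$. Let $\mathcal C_\kappa$ be the box with lower bounds $I$ and upper bounds $\kappa I$.

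Fix $T$, $W$ and $\bar x_0$. Write $\mathrm{Reg}(\pi,\mathcal B)$ for the supremum of the regret of policy $\pi$ over $\omega\in\mathcal B$. The best guarantee available to a designer who is told the bounds is
$$\mathrm{Reg}^*(\mathcal B):=\inf_\pi\mathrm{Reg}(\pi,\mathcal B).$$
The *price of adaptivity* $\Lambda(\mathcal F)$ of a family $\mathcal F$ of boxes is the infimum of the numbers $\Lambda\ge1$ for which a single policy satisfies
$$\mathrm{Reg}(\pi,\mathcal B)\le\Lambda\,\mathrm{Reg}^*(\mathcal B)\qquad\text{for all }\mathcal B\in\mathcal F .$$
This policy may know $\mathcal F$. Lower bounds on $\Lambda(\mathcal F)$ therefore also apply to policies that know nothing about the bounds.

**Problem 1.** As functions of $\kappa$ and $W$, determine the worst-case order of:

a) the price of adaptivity for boxes contained in $\mathcal C_\kappa$;

b) the regret of policy (3) on $\mathcal C_\kappa$.

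Throughout, $L:=W+1$. The positive constants $c,C$ may change from line to line. They depend only on $(A,B)$ and, for policy (3), on $K$.

For a stabilizing $K$, put $G=(1+\|K\|^2)\big(\sum_{j\ge0}\|(A+BK)^j\|\big)^2$. If $e_0=f_0$ and $e_{s+1}=(A+BK)e_s+f_{s+1}$, then Young's convolution inequality gives
$$\sum_s\|(e_s,Ke_s)\|^2\le G\sum_s\|f_s\|^2.\tag{4}$$
In particular, the static feedback $u_t=Kx_t$ costs at most $G\kappa\|\bar x_0\|^2$ on $\mathcal C_\kappa$. This quantity bounds both $\mathrm{Reg}^*(\mathcal C_\kappa)$ and $J_\omega^*$ for $\omega\in\mathcal C_\kappa$.

## 3. Approach and Regret Analysis

The lower bound uses constant costs under which a scalar output can grow cheaply by a factor $1+1/L$ per step. The horizon is chosen so that letting it grow is optimal. A policy that expects larger weights later can stop the growth at once, at cost $O(\kappa/L)$. A policy that waits reaches an output of size about $\sqrt\kappa/L$. If the state weight then rises, it pays the stopping cost multiplied by the square of that size.

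### 3.1 Regret Lower Bounds

**Theorem 1 (Main Result).** Suppose that $A$ is not a multiple of the identity. There are $c,C>0$ such that the following holds for all $W\ge0$ and $\kappa\ge CL^2$. There exist a horizon $T\le CL\ln(\kappa/L^2)$, a unit vector $\bar x_0$, and boxes $\mathcal B_1\subset\mathcal B_2\subseteq\mathcal C_\kappa$ that differ only in $Q_{max}$, such that
$$\mathrm{Reg}^*(\mathcal B_1)=0,\qquad \mathrm{Reg}^*(\mathcal B_2)\le C\kappa/L,$$
and every policy $\pi$ satisfies
$$\mathrm{Reg}(\pi,\mathcal B_1)\ge \frac{c\kappa}{L}\qquad\text{or}\qquad\mathrm{Reg}(\pi,\mathcal B_2)\ge \frac{c\kappa^2}{L^3}.\tag{5}$$
In particular, $\Lambda(\{\mathcal B_1,\mathcal B_2\})\ge c\kappa/L^2$.

*Proof.* See Appendix A. ∎

Some hypothesis on $A$ is needed, since the zero input is always optimal when $A=0$.

**Remark 2.** The box $\mathcal B_1$ consists of one constant sequence. On that sequence the forecast is exact, so (3) has zero tracking error and zero regret. This remains true if $K$ is replaced by any time-varying or adaptively chosen gains. Every such variant of (3) therefore has regret at least $c\kappa^2/L^3$ on $\mathcal B_2$. This limits what the extension proposed in [1] can achieve.

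**Remark 3.** A polynomial price remains when each upper bound is at least twice the corresponding lower bound. Appendix A gives two nested boxes of this kind in $\mathcal C_{2\kappa}$ with price at least $c\sqrt\kappa/L$.

Theorem 1 selects the horizon. The next result has a smaller exponent but holds at every long horizon.

**Proposition 4.** Suppose that $m=1$, and let $d$ be an integer with $2\le d\le n-1$. For $\kappa\ge CL^{2d}$, there are an initial state and boxes $\mathcal B_1\subset\mathcal B_2\subseteq\mathcal C_\kappa$ such that, for every $T\ge\kappa^{1/(2d)}$,
$$\Lambda(\{\mathcal B_1,\mathcal B_2\})\ge c\,\kappa^{1-1/d}/L^{2d-2}.$$

*Proof.* See Appendix B. ∎

### 3.2 Regret Analysis of a Matching Policy

Let $\mathcal F$ be a finite family of boxes, partitioned into $N$ nested subfamilies, which we call *chains*. For each $\mathcal B\in\mathcal F$, suppose we have a policy $\pi_{\mathcal B}$ and a finite guarantee $U(\mathcal B)\ge\mathrm{Reg}(\pi_{\mathcal B},\mathcal B)$. Fix any stabilizing $K$. We combine these policies as follows.

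**Selection.** Round each positive $U(\mathcal B)$ up to an integer power of four, called its *level* $\beta(\mathcal B)$. A zero guarantee has level zero. In each chain, keep only the largest box of each level. Order the kept boxes by increasing level, breaking ties by a uniformly random permutation of the chains. A box is *alive* at time $t\le T-1$ if it contains $\omega^t$. The *leader* is the first box that is alive.

**Fading.** Let $\hat z=(\hat x,\hat u)$ obey the dynamics, and let $t\ge0$ and $h\ge1$ be integers. Put $\phi_s=\min\{1,\max\{0,(t+h-s)/h\}\}$ and define
$$(F_{t,h}\hat z)_s=\phi_s\hat z_s+(e_s,Ke_s),\qquad e_0=0,\quad e_{s+1}=(A+BK)e_s+(\phi_s-\phi_{s+1})\hat x_{s+1},\tag{6}$$
omitting the input at time $T-1$. This scales $\hat z$ down to zero over $h$ steps and uses $K$ to restore the dynamics.

**Control.** Suppose that the leader changes between times $t$ and $t+1$. Simulate the policies of the old and new leaders from $\bar x_0$ on the forecast $\omega^t$. Let $\hat z$ be the old trajectory minus the new one, and store $F_{t,L}\hat z$.

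At each time, apply the leader's input, obtained by simulating its policy from $\bar x_0$ on the revealed costs, plus the current inputs of all stored trajectories. If no box is alive, apply zero. Finally, average the inputs over the permutation. No averaging is needed when $N=1$.

**Theorem 5.** For all $T$, $W$ and $\bar x_0$, the policy $\pi$ above satisfies, for every $\mathcal B\in\mathcal F$,
$$\mathrm{Reg}(\pi,\mathcal B)\le64\,(1+\ln N)^2\Big(1+\frac{\sqrt{G\kappa(\mathcal B)}}{L}\Big)^2U(\mathcal B).$$

*Proof.* See Appendix C. ∎

The factor does not depend on the lengths of the chains. This answers Problem 1a) for nested families.

**Corollary 6.** Suppose that $A$ is not a multiple of the identity. For all $\kappa\ge1$ and $W\ge0$,
$$c\Big(1+\frac{\kappa}{L^2}\Big)\le\sup\Lambda(\mathcal F)\le C\Big(1+\frac{\kappa}{L^2}\Big),$$
where the supremum is over $T$, $\bar x_0$ and finite nested families of boxes contained in $\mathcal C_\kappa$.

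In this worst-case sense, the bounds can be dispensed with at a constant loss exactly when $W+1$ is at least of order $\sqrt\kappa$. The next result removes the need for a list of candidates.

**Corollary 7.** Let $\kappa\ge2$ and $0<\eta\le1$. For all $T$, $W$ and $\bar x_0$, there is one policy $\pi$ such that, for every box $\mathcal B\subseteq\mathcal C_\kappa$,
$$\mathrm{Reg}(\pi,\mathcal B)\le C\Big(1+\frac{\kappa(\mathcal B)}{L^2}\Big)\ln^2\!\Big(\frac\kappa\eta\Big)\big(\mathrm{Reg}^*(\mathcal B)+\eta\|\bar x_0\|^2\big).$$

*Proof of Corollaries 6 and 7.* See Appendix C. ∎

The outer range $\kappa$ enters Corollary 7 only through the logarithm, so it may be very loose. Under the hypotheses of Theorem 1, the alternatives in (5) force a factor of order $\kappa/L^2$ even when $\eta=1$. Both corollaries use minimax policies as components, and we make no claim of computational efficiency.

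## 4. The Worst Case of Fixed-Gain Tracking

We now turn to Problem 1b). Our example is the controllable system
$$A=\begin{pmatrix}0&I_2\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\I_2\end{pmatrix}.\tag{7}$$

**Theorem 8.** Let $\pi_K$ be policy (3) with a fixed stabilizing gain $K$.

a) For every controllable system and all $T,W,\kappa,\bar x_0$,
$$\mathrm{Reg}(\pi_K,\mathcal C_\kappa)\le C\kappa^2\big(1+\sqrt\kappa/L\big)\|\bar x_0\|^2 .$$

b) For system (7), there is a unit vector $\bar x_0$ such that, whenever $3\le W\le c\sqrt\kappa$ and $T\ge\sqrt\kappa$,
$$\mathrm{Reg}(\pi_K,\mathcal C_\kappa)\ge c\,\kappa^{5/2}/W.$$

*Proof.* See Appendix D. ∎

**Remark 9.** Evaluated at the bounds of $\mathcal C_\kappa$, the prefactor of the exponentially decaying term in [1, Theorem 1] grows at least like $\kappa^{11}$. Theorem 8 gives the correct worst-case order in the stated range of $W$. It also shows that (3) does not attain the optimal price of adaptivity. On system (7), it exceeds the minimax regret by a factor of at least $c\kappa^{3/2}/W$. At the upper end of the range of $W$, this factor is still of order $\kappa$, while the price in Corollary 6 is bounded.

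## 5. Conclusions and Future Work

Not knowing the cost bounds has a polynomial price in disturbance-free online LQR control. For non-scalar $A$ and finite nested families, its worst-case order is $1+\kappa/(W+1)^2$. No choice of tracking gains avoids this price, and fixed gains can pay much more.

Several questions remain open. For long horizons, fixed $W$ and single-input systems with $n\ge3$, our results place the exponent of $\kappa$ between $1-1/(n-1)$ and $1$. We do not know whether the logarithm and the additive term in Corollary 7 are necessary. Efficient policies with the same guarantees, and systems with disturbances, are also left for future work.

## References

1. Y. Chen, T. L. Molloy, T. Summers and I. Shames. Regret analysis of online LQR control via trajectory prediction and tracking: Extended version. arXiv:2302.10411, 2023.
2. R. Zhang, Y. Li and N. Li. On the regret analysis of online LQR control with predictions. arXiv:2102.01309, 2021.
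3. Y. Li, X. Chen and N. Li. Online optimal control with linear dynamics and predictions: Algorithms and regret analysis. arXiv:1906.11378, 2019.
4. Y. Li, G. Qu and N. Li. Online optimization with predictions and switching costs: Fast algorithms and the fundamental limit. arXiv:1801.07780, 2018.
5. Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. COLT, 2024.
6. T. Li, R. Yang, G. Qu, G. Shi, C. Yu, A. Wierman and S. H. Low. Robustness and consistency in linear quadratic control with untrusted predictions. arXiv:2106.09659, 2021.
7. Z. Lin. *Low Gain Feedback*. Springer, 1999.
8. Y. Azar, A. Z. Broder and M. S. Manasse. On-line choice of on-line algorithms. SODA, 1993.
9. Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.
10. M. Lin, Z. Liu, A. Wierman and L. L. H. Andrew. Online algorithms for geographical load balancing. International Green Computing Conference, 2012.
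11. R. Bhatia. *Matrix Analysis*. Springer, 1997.

## Appendix A. Proof of Theorem 1

We first record the form of the controllable canonical parametrization that we need.

**Lemma 10.** Suppose that $A$ is not a multiple of the identity. There are $k\ge2$, vectors $g\in\mathbb R^m$ and $p,v_0,\dots,v_{k-1}\in\mathbb R^n$, and scalars $\chi_0,\dots,\chi_k$, with $p^{\mathsf T}Bg=0$, such that for every scalar sequence $(y_t)_{t\ge0}$ the *canonical trajectory*
$$x_t=\sum_{i<k}y_{t+i}v_i,\qquad u_t=g\sum_{i\le k}\chi_iy_{t+i}$$
obeys the dynamics and satisfies $p^{\mathsf T}x_t=y_t$. If $m=1$, then $k=n$, the $v_i$ form a basis, and every trajectory is canonical.

*Proof.* Suppose every nonzero vector in the range of $B$ were an eigenvector of $A$. That range would be invariant, and so equal to $\mathbb R^n$ by controllability. Then $A$ would be a multiple of the identity. Hence there is $b=Bg$ with $b$ and $Ab$ independent.

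Let $\chi(s)=\sum_{j\le k}\chi_js^j$ be the monic polynomial of least degree with $\chi(A)b=0$. Then $k\ge2$. Put $v_i=\sum_{j>i}\chi_jA^{j-i-1}b$. The vectors $v_0,\dots,v_{k-1}$ are independent, and
$$v_{k-1}=b,\qquad v_{-1}=0,\qquad Av_i=v_{i-1}-\chi_ib .$$
These identities give $x_{t+1}=Ax_t+Bu_t$. Choose $p$ with $p^{\mathsf T}v_0=1$ and $p^{\mathsf T}v_i=0$ for $1\le i<k$.

If $m=1$, controllability gives $k=n$. Then $x_0$ determines $y_0,\dots,y_{n-1}$, and $u_t$ determines $y_{t+n}$. ∎

**Proof of Theorem 1.** Let $\zeta=1+1/L$, $q=(A-\zeta I)^{\mathsf T}p$ and $r=B^{\mathsf T}p$. Set $\sigma=\kappa/C_0$, where $C_0=2+(\|A\|+2)^2\|p\|^2+\|r\|^2$. By hypothesis, we may assume that $\sigma/L^2$ exceeds any fixed constant. Define
$$Q=I+\sigma qq^{\mathsf T},\qquad Q^+=Q+\frac{\sigma}{L^2}I,\qquad R=I+\sigma rr^{\mathsf T}.$$
Both boxes have $R_t=R$. The box $\mathcal B_1$ has $Q_t=Q$, and $\mathcal B_2$ has $Q\preceq Q_t\preceq Q^+$. Both lie in $\mathcal C_\kappa$, and $\mathrm{Reg}^*(\mathcal B_1)=0$.

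Take $\bar x_0=\sum_{i<k}\zeta^iv_i$. Its norm lies between $1/\|p\|$ and $C$, so normalizing it only changes constants. Let $T=\tau+W+L$, with $\tau\ge1$ chosen below.

*Step 1: stopping the growth is expensive.* For any trajectory, canonical or not, put $y_t=p^{\mathsf T}x_t$. Then $y_{t+1}-\zeta y_t=q^{\mathsf T}x_t+r^{\mathsf T}u_t$. Hence, for $\omega\in\mathcal B_2$,
$$J_\omega(z)\ge\frac\sigma2\sum_{t\le T-2}(y_{t+1}-\zeta y_t)^2.$$
For $s<s'\le T-1$, we have
$$\zeta^{s-s'}y_{s'}-y_s=\sum_{t=s}^{s'-1}\zeta^{s-t-1}(y_{t+1}-\zeta y_t).$$
Since $\sum_{j\ge1}\zeta^{-2j}\le L/2$, the Cauchy–Schwarz inequality gives
$$J_\omega(z)\ge\frac\sigma L\big(y_s-\zeta^{s-s'}y_{s'}\big)^2.\tag{8}$$

*Step 2: two comparison trajectories.* Canonical trajectories satisfy $r^{\mathsf T}u_t=0$ and $q^{\mathsf T}x_t=y_{t+1}-\zeta y_t$. The one with $y_t=\zeta^t$ starts at $\bar x_0$. Since $\zeta^L\le e$, its cost on $\mathcal B_1$ is at most
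$$C\sum_{t<T}\zeta^{2t}\le C_1L\zeta^{2\tau},\tag{9}$$
for a constant $C_1\ge1$.

Next take $y_t=\zeta^t$ for $t<k$, and $y_{t+1}=y_t/\zeta$ for $t\ge k-1$. This canonical trajectory also starts at $\bar x_0$. It satisfies $\sum_ty_t^2\le CL$ and $|y_{t+1}-\zeta y_t|\le2|y_t|/L$. Its cost for every $\omega\in\mathcal B_2$ is therefore at most $C(1+\sigma/L^2)L$. It can be played without seeing any costs, so
$$\mathrm{Reg}^*(\mathcal B_2)\le C_2\sigma/L,\qquad J^*_\omega\le C_2\sigma/L\quad(\omega\in\mathcal B_2).\tag{10}$$

*Step 3: the two alternatives.* Let $\tau$ be the largest integer with $C_1L\zeta^{2\tau}\le\sigma/(8L)$. Then $\tau\ge1$ and $\zeta^{2\tau}\ge\sigma/(32C_1L^2)$. The bound on $T$ follows from $\zeta^L\ge2$.

Run an arbitrary policy on the constant sequence. If $y_\tau\le\zeta^\tau/2$, then (8) with $(s,s')=(0,\tau)$ and $y_0=1$ gives cost at least $\sigma/(4L)$. By (9), the regret is at least $\sigma/(8L)$. This is the first alternative.

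Suppose instead that $y_\tau>\zeta^\tau/2$. Replace $Q$ by $Q^+$ at the $L$ times $\tau+W,\dots,T-1$. The inputs before time $\tau$ are unchanged, so $y_\tau$ is unchanged. There are two cases for the new run.

- If $y_s\le y_\tau/2$ at one of these $L$ times, then $s>\tau$, and (8) gives cost at least $\sigma y_\tau^2/(4L)$.
- Otherwise, the added state weight alone costs at least $L\cdot(\sigma/L^2)\cdot y_\tau^2/(4\|p\|^2)$.

In both cases the cost is at least $c\sigma\zeta^{2\tau}/L$, and hence at least $c\sigma^2/L^3$. When $\sigma/L^2$ is large, (10) shows that the optimal cost is less than half of this. The second alternative follows. ∎

**Proof of Remark 3.** Double the upper bounds of both boxes, and let $\tau$ be the largest integer with $\zeta^{2\tau}\le\sqrt\sigma/L$. By Step 2, the optimal costs and minimax regrets are at most $2C_1\sqrt\sigma$ on the smaller box and $2C_2\sigma/L$ on the larger one. The argument of Step 3 gives cost at least $\sigma/(4L)$ on the smaller box, or at least $c\sigma^{3/2}/L^2$ on the larger one. Either way, the regret is at least $c\sqrt\sigma/L$ times the minimax regret. ∎

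## Appendix B. Proof of Proposition 4

A controllable single-input system with $n\ge3$ has non-scalar $A$. By Lemma 10, every trajectory is canonical. Let $\Delta$ be the forward difference. Since $d\le n-1$, there is a fixed vector $q$ with $q^{\mathsf T}x_t=\Delta^dy_t$. Put
$$\sigma=\frac{\kappa}{2+\|q\|^2},\quad S=\sigma^{1/(2d)},\quad Q=I+\sigma qq^{\mathsf T},\quad Q^+=Q+\frac{\sigma}{L^{2d}}I,\quad R=1 .$$
We may assume that $S/L$ exceeds any fixed constant. Define $\mathcal B_1,\mathcal B_2$ from these matrices as in Appendix A. Let $\bar x_0$ correspond to $y_t=\binom t{d-1}$ for $0\le t<n$.

*Comparison trajectories.* Fix a smooth function $\psi$ equal to $1$ on $[0,n]$ and to $0$ on $[2n,\infty)$. For real $s\ge1$, the sequence $y_t=\binom t{d-1}\psi(t/s)$ starts at $\bar x_0$ and vanishes after time $2ns$. It satisfies $|y_t|\le Cs^{d-1}$. Leibniz's rule bounds its $d$th derivative in $t$ by $C/s$, so $|\Delta^dy_t|\le C/s$.

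If $Q_t\preceq Q+\lambda I$, its cost is thus at most $C(\sigma/s+(1+\lambda)s^{2d-1})$. Taking $s=S$ shows that the optimal cost on $\mathcal B_1$ is at most $C\sigma/S$. Taking $s=L$ gives (10) for the present $\mathcal B_2$.

*Peaking.* A policy that achieves a finite price must be optimal on $\mathcal B_1$. On that sequence it therefore has $\sum_{t<T}(\Delta^dy_t)^2\le C/S$. Let $\tau=\lfloor\epsilon S\rfloor$ for a small constant $\epsilon\le1/2$. Then $\tau+2dL<S\le T$.

Since $\Delta^{d-1}y_0=1$, Cauchy–Schwarz gives $\Delta^{d-1}y_t\ge1/2$ for $t\le\tau$. The lower-order differences vanish at time zero. Summing $d-1$ times gives
$$y_\tau\ge\tfrac12\tbinom\tau{d-1}\ge cS^{d-1}.$$

*The change of cost.* Replace $Q$ by $Q^+$ from time $\tau+W$ on, and call the new sequence $\omega$. This leaves $y_\tau$ unchanged. With $E$ the forward shift, we have
$$(E^j-1)^d=(1+E+\dots+E^{j-1})^d\Delta^d.$$
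The first factor on the right has at most $dj$ coefficients, each at most $j^{d-1}$. For $L\le j<2L$, the new run therefore satisfies
$$y_\tau^2\le C\sum_{i=1}^dy_{\tau+ij}^2+CL^{2d-1}\sum_{t<T}(\Delta^dy_t)^2 .$$
Averaging over $j$ gives
$$y_\tau^2\le\frac CL\sum_{\tau+L\le t<T}y_t^2+CL^{2d-1}\sum_{t<T}(\Delta^dy_t)^2\le \frac{CL^{2d-1}}{\sigma}J_\omega(z).$$
Hence $J_\omega(z)\ge c(S/L)^{2d-2}\sigma/L$. By (10), the regret is at least $c(S/L)^{2d-2}\,\mathrm{Reg}^*(\mathcal B_2)$ and is positive. This proves the claim. ∎

## Appendix C. Proofs of Theorem 5 and Its Corollaries

We begin by bounding the cost of fading. Write $\|z\|_{\omega,\mathcal I}$ for the norm obtained by summing only over times in $\mathcal I\cap[0,T-1]$.

**Lemma 11.** The sequence $F_{t,h}\hat z$ obeys the dynamics and equals $\hat z$ up to time $t$. Suppose that $\omega,\omega'$ lie in a box of condition number $\kappa$ and agree before time $t+h$. Then, for $t_0\le t$,
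$$\|F_{t,h}\hat z\|_{\omega,[t_0,T)}\le\big(1+\sqrt{G\kappa}/h\big)\,\|\hat z\|_{\omega',[t_0,t+h]}.$$

*Proof.* By (6),
$$\phi_{s+1}\hat x_{s+1}+e_{s+1}=A(\phi_s\hat x_s+e_s)+B(\phi_s\hat u_s+Ke_s).$$
Also $\phi_s=1$ and $e_s=0$ for $s\le t$. This proves the first statement.

The term $\phi\hat z$ vanishes from time $t+h$ on. Its norm is therefore at most $\|\hat z\|_{\omega',[t_0,t+h]}$. Let the eigenvalues of the cost matrices lie in $[\mu,\kappa\mu]$. By (4),
$$\|(e,Ke)\|^2_\omega\le\frac{G\kappa\mu}{h^2}\sum_{t<s\le \min(t+h,T-1)}\|\hat x_s\|^2\le\frac{G\kappa}{h^2}\|\hat z\|^2_{\omega',[t_0,t+h]} .$$
The triangle inequality finishes the proof. ∎

**Proof of Theorem 5.** Fix $\omega\in\mathcal B\in\mathcal F$ and a permutation of the chains. Some kept box of level $\beta(\mathcal B)$ contains $\mathcal B$ and is always alive. So a leader always exists, and its level is at most $\beta(\mathcal B)$. A box that has ceased to be alive never returns.

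Number the successive leaders $0,\dots,r$, with levels $\beta_0,\dots,\beta_r$. Let $z^j$ be the trajectory of the $j$th leader's policy on the true costs, for as long as its box is alive. The last leader is alive at time $T-1$, so it contains $\omega$. Thus $\|z^r-z^\omega\|_\omega\le\sqrt{\beta_r}$.

Suppose that the $j$th change occurs between times $t_j$ and $t_j+1$, and let $\hat z^j$ be the simulated difference. Both boxes involved contain $\omega^{t_j}$. By (2),
$$\|\hat z^j\|_{\omega^{t_j}}\le\sqrt{\beta_{j-1}}+\sqrt{\beta_j}.$$

We claim that the trajectory produced is
$$z=z^r+\sum_{j=1}^rF_{t_j,L}\hat z^j .$$
The right side obeys the dynamics and starts at $\bar x_0$. Consider a time $s$ at which box $i$ leads. For $j>i$ we have $s\le t_j$, so causality gives $(F_{t_j,L}\hat z^j)_s=z^{j-1}_s-z^j_s$. These terms telescope, leaving $z^i_s+\sum_{j\le i}(F_{t_j,L}\hat z^j)_s$. Its input is the one the policy applies, which proves the claim.

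The sequences $\omega$ and $\omega^{t_j}$ lie in $\mathcal B$ and agree before time $t_j+L$. With $\Gamma=1+\sqrt{G\kappa(\mathcal B)}/L$, Lemma 11 gives
$$\|z-z^\omega\|_\omega\le\sqrt{\beta_r}+\Gamma\sum_{j=1}^r\big(\sqrt{\beta_{j-1}}+\sqrt{\beta_j}\big)\le2\Gamma\sum_{j=0}^r\sqrt{\beta_j}.$$

Each level has at most $N$ kept boxes, all from different chains. List them in nonincreasing order of how long they stay alive. The $i$th can lead only if the permutation places it before the preceding $i-1$, which has probability $1/i$. So the expected number of leaders of each level is at most $1+\ln N$.

The square roots of the levels up to $\beta(\mathcal B)$ sum to at most $2\sqrt{\beta(\mathcal B)}\le4\sqrt{U(\mathcal B)}$. Hence
$$\|\mathbf Ez-z^\omega\|_\omega\le\mathbf E\|z-z^\omega\|_\omega\le8\Gamma(1+\ln N)\sqrt{U(\mathcal B)}.$$
The averaged policy produces $\mathbf Ez$, so (2) completes the proof. ∎

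**Proof of Corollary 6.** The lower bound follows from Theorem 1 when $\kappa\ge CL^2$, and from $\Lambda\ge1$ otherwise. The upper bound is Theorem 5 with $N=1$ and $U=\mathrm{Reg}^*$, provided that $\mathrm{Reg}^*(\mathcal B)$ is attained.

To see that it is, identify a policy with its list of inputs, one for each time and revealed history that can occur in $\mathcal B$. Policies with worst-case regret at most $\mathrm{Reg}^*(\mathcal B)+1$ have uniformly bounded inputs. They therefore lie in a product of closed balls, which is compact by Tychonoff's theorem. The worst-case regret is a supremum of continuous functions on this product. It is lower semicontinuous and so attains its minimum. ∎

**Proof of Corollary 7.** Let $\delta=\eta^2/(16\kappa^3)$. Given $\mathcal B\subseteq\mathcal C_\kappa$, move its four bounds outward by $\delta I/2$. Then round them to a fixed grid of symmetric matrices, with spectral error at most $\delta/2$. This gives a box $\mathcal B'\supseteq\mathcal B$ whose bounds are within $\delta$ of those of $\mathcal B$, with $\kappa(\mathcal B')\le3\kappa(\mathcal B)$. The number $N$ of boxes obtained satisfies $\ln N\le C\ln(\kappa/\eta)$.

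Put $D=Q_{max}-Q_{min}$ and $D'=Q'_{max}-Q'_{min}$. Each state weight allowed by $\mathcal B'$ can be written as $Q'_{min}+D'^{1/2}XD'^{1/2}$ with $0\preceq X\preceq I$. Fix one such $X$ for each weight, and map the weight to $Q_{min}+D^{1/2}XD^{1/2}$, which is allowed by $\mathcal B$.

We have $\|D'^{1/2}-D^{1/2}\|\le\|D'-D\|^{1/2}$ by [11, Theorem X.1.1]. So the weight moves by at most $\delta+2\sqrt{2\kappa\delta}\le\eta/\kappa$. Treat the input weights in the same way. This maps each $\omega'\in\mathcal B'$, stage by stage, to some $\omega\in\mathcal B$ with
$$(1-\eta/\kappa)J_\omega\le J_{\omega'}\le(1+\eta/\kappa)J_\omega .$$
Run a minimax policy for $\mathcal B$ on the mapped costs. Since $J^*_\omega\le G\kappa\|\bar x_0\|^2$, this gives
$$\mathrm{Reg}^*(\mathcal B')\le2\,\mathrm{Reg}^*(\mathcal B)+2G\eta\|\bar x_0\|^2 .$$
Now apply Theorem 5 to the rounded boxes, each forming its own chain. ∎

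## Appendix D. Proof of Theorem 8

Put $\nu_t=u_t-Kx_t$. Policy (3) says that
$$\nu_t=u_t^{(t)}-Kx_t^{(t)}.\tag{11}$$
We need one lemma on the decay of optimal trajectories.

**Lemma 12.** For $\omega\in\mathcal C_\kappa$, the tail cost $E_t=\|z^\omega\|^2_{\omega,[t,T)}$ satisfies $E_t\le C\kappa e^{-ct/\sqrt\kappa}\|\bar x_0\|^2$.

*Proof.* Take $h=\lceil\sqrt{G\kappa}\rceil$. The trajectory $F_{t,h}z^\omega$ agrees with $z^\omega$ up to time $t$. Optimality and Lemma 11 give $E_t\le4(E_t-E_{t+h+1})$, so $E_{t+h+1}\le\frac34E_t$. Iterate, using the monotonicity of $E_t$ and $E_0\le G\kappa\|\bar x_0\|^2$. ∎

**Proof of part a).** Since $x_{t+1}=(A+BK)x_t+B\nu_t$, equations (4) and (11) give
$$J_\omega(z)\le C\kappa\Big(\|\bar x_0\|^2+\sum_{t\le T-2}\|z_t^{(t)}\|^2\Big).\tag{12}$$
Split $[0,T-2]$ into blocks $\mathcal I=[t_0,t_1)$ of length at most $L$, with $t_0=jL$. For $t\in\mathcal I$, the forecast $\omega^t$ agrees with $\omega$ on all of $\mathcal I$.

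Let $P$ be the optimal cost-to-go matrix of $\omega^t$ at time $t_1$, and put $\lambda=Px^{(t)}_{t_1}$. By the first-order conditions, the restriction of $z^{(t)}$ to $\mathcal I$ minimizes $\|z\|^2_{\omega,\mathcal I}+2\lambda^{\mathsf T}x_{t_1}$ among trajectories with the same $x_{t_0}$. The minimizer is unique. It is a linear function of $(x_{t_0},\lambda)$, and this function does not depend on $t$.

All these restrictions therefore lie in one subspace of dimension at most $2n$. Let $\{f^i\}$ be a Euclidean orthonormal basis of it. By Cauchy–Schwarz,
$$\|z^{(t)}_t\|^2\le\Big(\sum_{s\in\mathcal I}\|z_s^{(t)}\|^2\Big)\sum_i\|f^i_t\|^2 .$$
Sum over $t\in\mathcal I$ and apply Lemma 12 to each forecast. This gives
$$\sum_{t\in\mathcal I}\|z^{(t)}_t\|^2\le 2n\,C\kappa e^{-cjL/\sqrt\kappa}\|\bar x_0\|^2.$$
Summing over $j$ and substituting in (12) proves the bound. ∎

**Proof of part b).** The idea is to make consecutive plans disagree strongly at times when moving the state is expensive.

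In system (7), write $x_t=(y_{t-1},y_t)$, $u_t=y_{t+1}$ and $y_t=(a_t,b_t)\in\mathbb R^2$. Start from $y_{-1}=0$ and $y_0=(1,0)$. Write $K=(K_0,K_1)$. The matrix $V=I-K_0-K_1$ is invertible, because $Vy=0$ makes $(y,y)$ a fixed vector of $A+BK$.

*Step 1: the costs.* Let $\epsilon\in(0,1/2]$ be a small constant, chosen in Step 3 depending on $K$. Put
$$\sigma=\kappa/11,\qquad\alpha=\sigma^{1/4},\qquad H=\epsilon\sqrt\sigma,\qquad M=\sqrt{H/W}.$$
Taking $c$ small in $3\le W\le c\sqrt\kappa$ ensures that $W\le H/4$ and that $\sigma$ is as large as we need. In particular $M\ge2$ and $T-1-H\ge\log_2\sigma$. Define
$$Z=\begin{pmatrix}2&-3/(2M)\\0&1/2\end{pmatrix},\qquad y^+=(\alpha,M\alpha),\qquad y^-=(\alpha,0).$$
Then $\|Z^{\pm1}\|\le3$. The matrix $Z$ halves $y^+$ and doubles the functional $a-b/M$. The matrix $Z^{-1}$ halves $y^-$ and doubles the functional $b$.

Set $R_t=I$ and $x_t^{\mathsf T}Q_tx_t=\|x_t\|^2+\sigma\|\varrho_t\|^2$, where the *residual* $\varrho_t$ is the following linear function of $x_t$. Starting at time $1$, place $\lfloor H/(3W+1)\rfloor\ge1$ consecutive epochs of length $3W+1$. In the epoch that starts at time $s$, let

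- $\varrho_s=a_s-a_{s-1}$, except that $\varrho_1=a_1/\alpha-a_0$;
- $\varrho_t=y_t-y_{t-1}$ for $s<t\le s+W$;
- $\varrho_t=y_t-Z^{\pm1}y_{t-1}$ for $s+W<t\le s+3W$, with signs alternating and starting with $+$.

Outside the epochs, let $\varrho_t=0$. Since $\|\varrho_t\|^2\le10\|x_t\|^2$, this sequence lies in $\mathcal C_\kappa$.

*Step 2: the plans.* In this step the constants $C$ are absolute. Fix an epoch start $s$ and a time $t$ with $s<t<s+W$. Then $t+W$ lies in the alternating part of the epoch. Let $\pm$ be its sign, and let $y_r$ and $\varrho_r$ refer to the plan $z^{(t)}$ and the forecast $\omega^t$. We show that
$$\|y_r-y^\pm\|\le C\sqrt\epsilon\,M\alpha\qquad(r=t-1,t,t+1).\tag{13}$$

Consider the trajectory that starts each earlier epoch at $y^-$, starts the present epoch at $y^\pm$, and has all forecast residuals equal to zero. It exists because the residual at an epoch start does not involve $b$. After time $t+W$ it halves at each step. Its cost is therefore at most
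$$C(1+H\alpha^2+WM^2\alpha^2)\le C\epsilon\sigma.$$
The plan costs no more. Hence, using Cauchy–Schwarz for the last bound,
$$\sum_r\|\varrho_r\|^2\le C\epsilon,\qquad\|y_{T-1}\|\le C\sqrt\sigma,\qquad\sum_{1\le r\le H}\|\varrho_r\|\le C\epsilon\alpha.\tag{14}$$

Let $\bar r=t+W-1$ for sign $+$, and $\bar r=t+W$ for sign $-$. The steps from $s+W$ to $\bar r$ form complete pairs $Z,Z^{-1}$. Each such pair changes $y$ by at most $C$ times the sum of its two residual norms. The same is true in earlier epochs. Thus (14) gives $|a_s-\alpha|\le C\sqrt\epsilon\,\alpha$. It also shows that $y_{t-1},y_t,y_{t+1}$ and $y_{\bar r}$ all lie within $C\epsilon\alpha$ of $y_s$.

Put $f_r=a_r-b_r/M$ for sign $+$, and $f_r=b_r$ for sign $-$. Every forecast step after $\bar r$ uses $Z^{\pm1}$ with the same sign. So $|f_{r+1}-2f_r|\le2\|\varrho_{r+1}\|$ for $r\ge\bar r$. Solving backward and using (14),
$$|f_{\bar r}|\le2^{-(T-1-\bar r)}|f_{T-1}|+\sum_{j=1}^{T-1-\bar r}2^{1-j}\|\varrho_{\bar r+j}\|\le C\le C\sqrt\epsilon\,\alpha .$$
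The last inequality holds because $\epsilon\alpha^2=H\ge1$. Together with $|a_{\bar r}-\alpha|\le C\sqrt\epsilon\,\alpha$, this puts $y_{\bar r}$ within $C\sqrt\epsilon\,M\alpha$ of $y^\pm$. Inequality (13) follows.

*Step 3: the actual trajectory.* By (11) and (13),
$$\|\nu_t-Vy^\pm\|\le C(1+\|K\|)\sqrt\epsilon\,M\alpha.$$
For $s<t<s+W-1$, this applies at both $t$ and $t+1$, with opposite signs. Moreover, $\|V(y^+-y^-)\|\ge M\alpha/\|V^{-1}\|$. Choosing $\epsilon$ small therefore gives $\|\nu_{t+1}-\nu_t\|\ge cM\alpha$.

At these times, the residuals of the actual trajectory under the true costs satisfy
$$\nu_{t+1}-\nu_t=\varrho_{t+2}-K_1\varrho_{t+1}-K_0\varrho_t .$$
There are $(W-2)\lfloor H/(3W+1)\rfloor\ge H/24$ such times, and each residual appears at most three times. Hence
$$J_\omega(z)\ge\sigma\sum_r\|\varrho_r\|^2\ge c\,\sigma HM^2\alpha^2=c\,\epsilon^2\sigma^{5/2}/W .$$
The zero input costs at most $2\kappa$, which is less than half of this lower bound when $\sigma$ is large. The regret is therefore at least $c\kappa^{5/2}/W$. ∎
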